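# Modulus Consensus over Arbitrary Time-Varying Signed Digraphs: A Weighted Cut Criterion and Its Sharp Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov, Matveev and Cao proved that Altafini's protocol reaches modulus consensus over bounded, uniformly strongly connected signed graphs. They found necessary and sufficient conditions for cut-balanced graphs and left the general directed case open. We give necessary and sufficient conditions for stability and for bipartite consensus for any $N\ge2$ agents with measurable, locally bounded couplings. The conditions concern moving cuts, measured with auxiliary node weights that depend on the time horizon. Such weights always exist, do not depend on the signs, and have to balance the cuts only up to a factor $1+O(\log^{1-N}(2+\nu(t)))$, where $\nu(t)$ is the accumulated deviation from cut-balance. Relative errors of this order in the couplings never change the type of limit behavior. For every $N$, the order is optimal among non-increasing tolerances.

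## I. Introduction

In Altafini's model [2], an agent is attracted to the opinions of its friends and to the negated opinions of its enemies. The natural form of agreement is *modulus consensus*: either all opinions vanish, or they converge to common values up to sign. The main theorem of Proskurnikov, Matveev and Cao [1] guarantees it for bounded, uniformly strongly connected graphs. The same paper settles the cut-balanced case, extending the cooperative result of [4], and poses the problem of matching necessary and sufficient conditions for general directed graphs.

Later work treated discrete time and exponential convergence [5], [6], and derived modulus consensus from averaging inequalities [7], [8]. These results assume repeated connectivity or some reciprocity, and [7] again lists polarization under general couplings as open. For cooperative agents, reciprocity may deteriorate slowly [9] or hold only on average [10].

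The closest result without structural assumptions is the decomposition–separation theorem of Blackwell and Sonin [11]. It describes an inhomogeneous Markov chain through moving sets weighted by the chain's *exact* distribution. Bolouki and Malhamé [12] derived from it a cooperative consensus criterion for the class of Touri and Nedić [13], where this distribution stays bounded away from zero.

Our main result is a criterion for every locally bounded time-varying signed graph. It can be evaluated with any node weights satisfying a system of approximate cut inequalities. Constant weights give the cut-balanced criterion of [1], and weights bounded away from zero give its main theorem. We determine the exact order of the slack permitted in these inequalities. We claim no closed formula for the weights of a general graph. Some fine information about the couplings is unavoidable: we show that no condition invariant under bounded rescaling of the couplings can be both necessary and sufficient.

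Sections II and III fix the notation and the problem. Section IV states the results, Section V applies them, and Section VI contains the proofs.

## II. Preliminaries

Let $V=\{1,\dots,N\}$, $N\ge2$, and let $\mathbf 1$ be the vector of ones. We write $|A|$ for the entrywise modulus and $\|\cdot\|$ for the maximum norm and the induced matrix norm. A *contraction* is a matrix $Q$, possibly rectangular, with $\|Q\|\le1$.

A *graph* is a measurable, locally bounded function $A(t)=(a_{jk}(t))\in\mathbb R^{N\times N}$, $t\ge0$, with zero diagonal. Put $\chi_{jk}=\operatorname{sgn}a_{jk}$. Opposite arcs may have different signs.

The graph is *cut-balanced* with constant $K\ge1$ if
$$\sum_{j\in S,\,k\notin S}|a_{jk}|\le K\sum_{j\in S,\,k\notin S}|a_{kj}|$$
for all $S\subseteq V$ and almost all $t$. It is *uniformly strongly connected* (USC) if, for some $T_0,\varepsilon_0>0$ and all $t$, the arcs with $\int_t^{t+T_0}|a_{jk}|\ge\varepsilon_0$ form a strongly connected digraph. It is *essentially connected* if the pairs with $\int_0^\infty(|a_{jk}|+|a_{kj}|)=\infty$ form a connected undirected graph.

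We use two known facts.

**Hoffman's theorem** [18, Ch. 11]. Let $0\le \underline f_{jk}\le\overline f_{jk}$ and $\sum_jd_j=0$. There exist $f_{jk}\in[\underline f_{jk},\overline f_{jk}]$ with $\sum_k(f_{jk}-f_{kj})=d_j$ for all $j$ if and only if
$$\sum_{j\in S}d_j\ge\sum_{j\in S,\,k\notin S}(\underline f_{jk}-\overline f_{kj})\qquad\text{for all }S.$$

**Sorting** [1, Lemma 8]. Finitely many locally Lipschitz functions can be sorted by a measurable permutation so that the sorted functions are locally Lipschitz and their derivatives are, almost everywhere, the permuted derivatives.

## III. Problem Setup

The opinions obey the protocol
$$\dot x_j=\sum_k|a_{jk}(t)|\,(\chi_{jk}(t)x_k-x_j),\qquad\text{briefly}\quad\dot x=-L[A(t)]x.\tag{1}$$
Its evolution matrix is $\Phi_A(t,s)$. We call the protocol with couplings $|A|$ *unsigned*.

The protocol establishes *modulus consensus* if, along each solution, all $|x_j(t)|$ have a common limit. It is *stabilizing* if all solutions tend to zero. It establishes *bipartite consensus with signature* $\rho\in\{\pm1\}^N$ if all solutions converge to multiples of $\rho$ and some limit is nonzero. The case $\rho=\mathbf 1$ is *consensus*. Modulus consensus holds exactly when the protocol is stabilizing or establishes bipartite consensus [1, Lemma 1]; the proof of this fact uses only linearity and continuity of solutions. Our task is to characterize both cases.

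We use the lifting of [17]. The vector $(x,-x)$ solves a cooperative protocol on the nodes $\pm1,\dots,\pm N$, in which $\pm j$ listens to $\pm\chi_{jk}k$ with weight $|a_{jk}|$. The matrices $\Phi_{|A|}$ and $\Phi_A$ are the sum and the difference of two nonnegative blocks of the lifted evolution matrix. Hence, for $t\ge s$,
$$|\Phi_A(t,s)|\le\Phi_{|A|}(t,s),\qquad\Phi_{|A|}(t,s)\mathbf 1=\mathbf 1.\tag{2}$$
In particular, $\|x(t)\|$ is non-increasing.

## IV. Main Results

We first introduce the weights, then state the criterion, and finally discuss its tolerance.

### A. Balancing weights

Fix any splitting $|A|=W+R$ into nonnegative measurable matrices with $W$ cut-balanced. The choice $W=0$ is always available. Fix any $\lambda\ge0$ and define the *defect* and the *tolerance*
$$\nu(t)=\int_0^t\sum_{j,k}r_{jk}(\tau)\,d\tau,\qquad\varepsilon(t)=\frac{\lambda}{\log^{N-1}(2+\nu(t))}.\tag{3}$$

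**Definition 1.** Let $\mathcal T\subseteq(0,\infty)$ be unbounded and let $\delta>0$. Absolutely continuous functions $p^T:[0,T]\to(0,\infty)^N$, $T\in\mathcal T$, are *balancing weights* if $\sum_jp_j^T\equiv N$, $\min_jp_j^T(T)\ge2\delta$, and
$$e^{-\varepsilon(t)}\sum_{j\in S,\,k\notin S}p^T_j|a_{jk}|\;\le\;e^{\varepsilon(t)}\sum_{j\in S,\,k\notin S}p^T_k|a_{kj}|+\sum_{j\in S}\dot p^T_j\tag{4}$$
for all $S\subseteq V$ and almost all $t\le T$. The *mass* of $S$ at time $t$ is $\sum_{j\in S}p_j^T(t)$.

Every graph has balancing weights with $\mathcal T=(0,\infty)$. Indeed, the column sums of $\Phi_{|A|}(T,t)$ satisfy (4) with equality for $\lambda=0$. We call these the *exact weights*. For a cut-balanced graph one may take $R=0$, a sufficiently large $\lambda$, and $p^T\equiv\mathbf 1$.

### B. The criterion

A *labeling* is a right-continuous step function $\sigma(t)\in\{-1,0,1\}^N$ with finitely many jumps. It describes two moving camps and a set of outsiders. Its *cost* on $[u,v]\subseteq[0,T]$ is
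$$J_A(\sigma;u,v)=\int_u^v\sum_{j,k}p_j^T|a_{jk}|\,|\sigma_j-\chi_{jk}\sigma_k|\,dt+\sum_{u<t\le v}\sum_jp_j^T(t)\,|\sigma_j(t)-\sigma_j(t-)|.$$
Thus one pays for ties that contradict the division into camps, for ties with outsiders, and for changes of membership. For $s\le T$ we define three indices, with $\inf\emptyset=\infty$.

- $\iota(s,T)$ is the infimum of $J_A(\sigma;s,T)$ over labelings for which $\{j:\sigma_j\ne0\}$ always has mass at least $\delta$. It is the cost of isolating a structurally balanced group.
- $\kappa(s,T)$ is the infimum of $J_{|A|}(\sigma;s,T)$ over $\{0,1\}$-valued labelings for which both classes always have mass at least $\delta$. It is the cost of splitting the network.
- $\phi_\rho(s,T)=J_A(\rho;s,T)$ is the cost of a fixed division $\rho\in\{\pm1\}^N$.

**Theorem 1.** *Let $A$ be any graph, with any balancing weights. Limits and suprema in $T$ are taken over $\mathcal T$.*

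*(a) The protocol (1) is stabilizing if and only if $\lim_{T\to\infty}\iota(s,T)=\infty$ for every $s$.*

*(b) The unsigned protocol establishes consensus if and only if*
$$\lim_{T\to\infty}\kappa(s,T)=\infty\quad\text{for every }s.\tag{5}$$

*(c) If $\mathcal T=(0,\infty)$, the protocol (1) establishes bipartite consensus with signature $\rho$ if and only if (5) holds and*
$$\lim_{s\to\infty}\,\sup_{T\ge s}\phi_\rho(s,T)=0.\tag{6}$$
*For any other $\mathcal T$, conditions (5) and (6) remain necessary.*

Since weights with $\mathcal T=(0,\infty)$ always exist, parts (a) and (c) characterize modulus consensus for all graphs. With exact weights, part (b) is essentially a finite-horizon, continuous-time form of the decomposition–separation theorem. Our contributions are the signed classification and the admission of inexact weights.

### C. The tolerance and its optimality

A graph $B$ is *close* to $A$ if $b_{jk}=a_{jk}e^{\xi_{jk}}$ with measurable $\xi_{jk}$ and $|\xi_{jk}(t)|\le\varepsilon(t)$. Put $\eta(s)=1/(1+\nu(s))$ if $\nu$ is unbounded and $\eta\equiv0$ otherwise. In both cases $\eta(s)\to0$.

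**Theorem 2.** *There is a constant $C$ such that, for all $B$ close to $A$, all $T\ge s$, all $i\in V$ and all $z$ with $\|z\|\le1$,*
$$1-(\Phi_B(T,s)z)_i\le C\big[1-(\Phi_A(T,s)z)_i+\eta(s)\big].\tag{7}$$
*The same holds with $\Phi_A$ and $\Phi_B$ interchanged. The protocol with couplings $B$ is stabilizing, or establishes bipartite consensus with signature $\rho$, if and only if the protocol (1) does so.*

The constant $\lambda$ in (3) may be arbitrarily large. It cannot be replaced by an unbounded factor.

**Theorem 3.** *Let $N\ge2$ and let $\omega:[0,\infty)\to(0,1]$ be non-increasing with $\limsup_{t\to\infty}\omega(t)\log^{N-1}t=\infty$. There are graphs $A(t)$ and $B(t)=e^{\xi(t)}A(t)$, with $|\xi(t)|\le\omega(t)$, such that:*

1. *at each instant $A(t)$ has at most one nonzero entry, equal to $\pm1$;*
2. *the protocol with couplings $A$ is stabilizing;*
3. *the protocol with couplings $B$ does not establish modulus consensus.*

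*Consequently, Theorems 1 and 2 both fail if the tolerance in (3) is replaced by $\omega(\nu(t))$.*

Uniform connectivity, essential connectivity and cut-balance are all preserved when the couplings are multiplied by factors in $[e^{-1},e]$. Theorem 3 with $\omega\equiv1$ shows that no condition with this invariance characterizes modulus consensus.

## V. Applications

### A. Uniformly connected and cut-balanced graphs

Let $\Sigma$ be the set of nonzero $\sigma\in\{-1,0,1\}^N$ with
$$\int_0^\infty\sum_{j,k}|a_{jk}|\,|\sigma_j-\chi_{jk}\sigma_k|\,dt<\infty.$$
The following consequence of Theorem 1 recovers Theorems 2 and 3 of [1].

**Corollary 1.** *Let $A$ be cut-balanced, or bounded and USC. The protocol is stabilizing if and only if $\Sigma=\emptyset$. It establishes bipartite consensus with signature $\rho$ if and only if $\rho\in\Sigma$ and $A$ is essentially connected. In particular, essential connectivity implies modulus consensus for these graphs.*

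### B. An impressionable agent who changes sides

The next application lies outside both classes when $\inf m=0$, and it uses inexact weights.

Let $(h_{jk})$ be the $0$–$1$ adjacency matrix of a connected undirected graph, and let
$$a_{jk}(t)=\rho_j(t)\rho_k(t)h_{jk}/m_j(t),\qquad\rho_j(t)=\pm1.$$
For $j\ge2$, let $\rho_j$ be constant and $m_j\equiv1$. Let $\rho_1$ change sign at times $t_1<t_2<\cdots$ with $t_{r+1}-t_r\ge1$. Suppose that $m=m_1$ is Lipschitz and that, for some $\beta>0$,
$$(1+t)^{-\beta}\le m(t)\le1,\qquad\limsup_{t\to\infty}m(t)>0,\qquad\dot m(t)=O(\log^{1-N}(2+t)).$$

**Corollary 2.** *This protocol is stabilizing if $\sum_rm(t_r)=\infty$. Otherwise it does not establish modulus consensus.*

For example, take $t_r=r^3$ and let $m$ be piecewise linear, equal to $r^{-\gamma}$ at $t_r$ and to $1$ at $t=0$ and at the midpoints, where $\gamma>0$. The graph is USC, and modulus consensus holds exactly when $\gamma\le1$.

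### C. Nonlinear protocols

Consider $\dot x_j=\sum_k|a_{jk}|\,f_{jk}(t,\chi_{jk}x_k-x_j)$, where the $f_{jk}$ are Carathéodory functions with $e^{-\varepsilon(t)}\le f_{jk}(t,y)/y\le e^{\varepsilon(t)}$ for $y\ne0$. Each solution solves a linear protocol whose graph is close to $A$. By Theorem 2, if (1) establishes modulus consensus, every solution of the nonlinear protocol reaches it too.

## VI. Proofs

Subsections A–C establish the inequality (7). Subsections D and E prove Theorem 1 and the rest of Theorem 2, and Subsections F and G prove the remaining statements. The letter $C$ denotes constants that may change from line to line.

### A. Intervals of bounded defect

The first lemma combines the sorted Lyapunov functions of [4] with a restarting argument. It is analogous to the bound for regular branching programs in [16].

**Lemma 1.** *Suppose that $|A|=W+R$ on $[u,v]$, where $W,R\ge0$, $W$ is cut-balanced with constant $K$, and $\int_u^v\sum r_{jk}\le H$. Every solution of (1) with $\|x(u)\|\le1$ satisfies*
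$$\int_u^v\sum_{j,k}|\Phi_A(v,t)_{ij}|\,|a_{jk}|\,|\chi_{jk}x_k-x_j|\,dt\le C(N,K,H)\,(1-x_i(v)).\tag{8}$$

*Proof.* The functions $y_{\pm j}=1\mp x_j\ge0$ solve the lifted protocol, whose weights we write as $\hat a=\hat w+\hat r$. By Hoffman's theorem there is a circulation $f$ with $W\le f\le KW$. Its lift is a circulation between $\hat w$ and $K\hat w$. Hence $\hat w$ is cut-balanced with constant $K$.

For $\theta\in(0,\infty]$, the functions $\zeta_\alpha=\min(y_\alpha,\theta)$ satisfy $\dot\zeta_\alpha\ge\sum_\beta\hat a_{\alpha\beta}(\zeta_\beta-\zeta_\alpha)$ almost everywhere. Sort them as $\zeta_{(1)}\le\dots\le\zeta_{(2N)}$ and put $g_l=\zeta_{(l+1)}-\zeta_{(l)}$. Let $\Gamma_l$ be the total $\hat w$-weight with which the $l$ lowest nodes listen to the others, and let $\Gamma'_l\le K\Gamma_l$ be the reverse weight.

Fix $m\le2N$. Put $c_l=(2K)^{-l}$ for $l\le m$ and $c_l=0$ for $l>m$, and let $S_m=\sum_lc_l\zeta_{(l)}$ and $r=\sum r_{jk}$. Expanding each difference into gaps gives
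$$\dot S_m\ge\sum_{l<2N}g_l(c_l\Gamma_l-c_{l+1}\Gamma'_l)-rS_m\ge\tfrac12\sum_{l<2N}c_lg_l\Gamma_l-rS_m.$$
Take $\theta=\infty$. Since $c_my_{(m)}\le S_m\le y_{(m)}$, we get
$$y_{(m)}(t)\le\Lambda\,y_{(m)}(t')\quad\text{for }t\le t',\qquad\Lambda=e^H(2K)^{2N}.\tag{9}$$
Next take $\theta<\infty$ and $m=2N$. Since $0\le S_m\le\theta$ and $\sum\hat w_{\alpha\beta}|\zeta_\alpha-\zeta_\beta|=\sum_lg_l(\Gamma_l+\Gamma'_l)$, integration gives
$$\int_u^v\sum_{\alpha,\beta}\hat a_{\alpha\beta}|\zeta_\alpha-\zeta_\beta|\,dt\le C\theta.\tag{10}$$

Run a Markov process $X$ on the lifted nodes backward in time, from node $i$ at time $v$, with jump rates $\hat a_{\alpha\beta}(t)$. Then $Y=y_{X(t)}(t)$ is a bounded nonnegative martingale in this direction of time, starting at $1-x_i(v)$. By (2), the left side of (8) is at most the expected sum of the absolute jumps of $Y$.

Divide the trajectory into stages. A stage that starts at a value $\gamma>0$ ends when $Y\ge\theta:=2\Lambda\gamma$ for the first time, or at time $u$. (If $Y$ starts at zero, it stays there.) The jumps during a stage add up to at most the jumps of $\min(Y,\theta)$ plus the final value of $Y$. By (10) and optional stopping, their conditional expectation is at most $C\gamma$. By optional stopping again, the starting value of each stage, taken as zero if the stage does not occur, has expectation at most $1-x_i(v)$.

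Finally, (9) forces the rank of $Y$ among the $y_\alpha$ to increase strictly from the start of one stage to the start of the next. There are therefore at most $2N$ stages. ∎

### B. Products of contractions

For a contraction $Q$, let $[D]_Q$ be the infimum of all $c>0$ such that
$$|(Dz)_i|\le c\,(1-(Qz)_i)\quad\text{for all }i\text{ and all }\|z\|\le1.$$
This condition says that both matrices $Q\pm D/c$ are contractions. Thus $[\,\cdot\,]_Q$ is subadditive, and $[PDP']_{PQP'}\le[D]_Q$ for contractions $P,P'$.

Given a product $Q$ of contractions $Q_k$ and matrices $D_k$, let $\partial Q$ be the sum over $k$ of the products in which $Q_k$ is replaced by $D_k$. Then
$$[\partial Q]_Q\le\sum_k[D_k]_{Q_k}.\tag{11}$$
For an $n\times n$ contraction put $\alpha(Q)=\min_\pi\max_j(1-|Q_{j\pi(j)}|)$, where $\pi$ ranges over permutations.

**Lemma 2.** *If the $Q_k$ are $n\times n$ contractions with $\sum_k\alpha(Q_k)\le1/2$ and $[D_k]_{Q_k}\le1$, then $[\partial Q]_Q\le2n+3$.*

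*Proof.* Write $Q=Q_1\cdots Q_m$ and $\alpha_k=\alpha(Q_k)$. After inserting signed permutation matrices and their inverses, we may assume that $(Q_k)_{jj}\ge1-\alpha_k$ for all $j,k$. Fix $i$ and $\|z\|\le1$, and let $z^k=Q_{k+1}\cdots Q_mz$.

Define a Markov chain on $\{0,\pm1,\dots,\pm n\}$ with $X_0=i$. At step $k$ it moves from $\pm j$ to $\pm\operatorname{sgn}((Q_k)_{jl})\,l$ with probability $|(Q_k)_{jl}|$, and otherwise to the absorbing state $0$. Put $Y_k=1\mp z_j^k$ if $X_k=\pm j$, and $Y_k=1$ if $X_k=0$. This is a nonnegative martingale with $Y_0=1-(Qz)_i$.

Condition on $X_{k-1}=\pm j$. Let $q,d$ be the $j$th rows of $Q_k,D_k$, let $w=\pm z^k$, and let $w'$ be $w$ with its $j$th entry replaced by $1$. Since $|d_j|\le1-q_j\le\alpha_k$,
$$|dw|\le(1-qw')+\alpha_k(1-w_j).$$
The first term is the conditional expectation of $Y_k1_{\{X_k\ne X_{k-1}\}}$. The second is at most $2\alpha_kY_{k-1}$, because $Y_{k-1}\ge q_j(1-w_j)$. Also $|(Q_1\cdots Q_{k-1})_{ij}|\le\mathbb P(|X_{k-1}|=j)$. Therefore
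$$|(\partial Q\,z)_i|\le\mathbb E\sum_kY_k1_{\{X_k\ne X_{k-1}\}}+Y_0.$$

By optional stopping, first visits to the $2n+1$ states contribute at most $(2n+1)Y_0$ to the sum. After any visit, the chain stays put until the end with probability at least $1/2$. Hence a return to a state $l$ at step $k$ has probability at most
$$\alpha_k\,\mathbb P(l\text{ was visited before step }k)\le2\alpha_k\,\mathbb P(X_k=l).$$
Returns thus contribute at most $\sum_k2\alpha_k\mathbb EY_k\le Y_0$. ∎

Call an $n\times n$ matrix *thin* if it equals $P'P''$ for contractions of sizes $n\times(n-1)$ and $(n-1)\times n$. A contraction with a zero column is thin, and so is any product of contractions with a thin factor.

**Lemma 3.** *For $n\ge2$, an $n\times n$ contraction $Q$ is the mean of a random contraction that is thin with probability at least $(n+1)^{-n}\alpha(Q)$.*

*Proof.* Independently for each $j$, replace row $j$ by $\operatorname{sgn}(Q_{jl})$ times the $l$th unit row with probability $|Q_{jl}|$, and by zero otherwise. Let $\pi(j)\in\{0,1,\dots,n\}$ be a most likely outcome for row $j$. Its probability is at least $1/(n+1)$.

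If $\pi$ is not a permutation of $\{1,\dots,n\}$, the joint outcome $\pi$ has a zero column. Otherwise some row $j$ deviates from $\pi(j)$ with probability at least $\alpha(Q)$. When it is the only row to deviate, column $\pi(j)$ is zero. ∎

The next lemma is the source of the exponent $N-1$. Lowering the dimension by random restrictions is the method of Brody and Verbin [14], as sharpened by Steinberger [15]. Here we need a bound proportional to $1-\mu Qz$ that is uniform in the length of the product.

**Lemma 4.** *Let $n\ge1$ and $2\le l\le m$. Let $Q=Q_m\cdots Q_l$ be a product of $n\times n$ contractions, with $[D_k]_{Q_k}\le(\log k)^{1-n}$. For every row $\mu$ with $\sum|\mu_j|\le1$ and every $\|z\|\le1$,*
$$|\mu\,\partial Q\,z|\le C_n\,(1-\mu Qz+1/l).$$

*Proof.* For $n=1$ we have $|D_k|\le1-|Q_k|$, and telescoping gives $|\partial Q|\le1-|Q|\le1-\mu Qz$. Let $n\ge2$ and assume the claim for $n-1$. All constants below depend only on $n$.

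*Grouping.* Starting from $k=l$, collect consecutive factors into groups, closing a group as soon as its sum of $\alpha(Q_k)$ exceeds $1/2$. Number the groups $b=l,l+1,\dots$, so that $k\ge b$ throughout group $b$. Let $P_b$ be the product over group $b$ and let $E_b=\partial P_b$. By Lemma 2 and (11),
$$[E_b]_{P_b}\le(2n+4)(\log b)^{1-n}.$$
Apply Lemma 3 independently to all factors. This gives independent random contractions $\hat P_b$ with means $P_b$. Each, except possibly the last, is thin with probability at least some $c=c(n)\in(0,1)$.

*Selection.* Choose $M\ge2$ with $(1-c)^M\le e^{-3}$. Place consecutive half-open intervals of lengths $1/(M\log b)<1$ on the real line. Let $\vartheta$ be uniform on $[0,1)$ and independent of the $\hat P_b$. Select $b$ if its interval meets $\vartheta+\mathbb Z$, which happens with probability $1/(M\log b)$.

More than $M\log b-2$ groups lie strictly between a selected $b$ and the next selected index. Call $b$ *bad* if it is selected, there is a next selected index, and none of the intermediate matrices $\hat P$ is thin. Then $\mathbb P(b\text{ is bad})\le Cb^{-3}$. The largest bad index $b^*$, taken as $0$ if there is none, therefore satisfies $\mathbb Eb^*\le C/l$.

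*Restriction.* Let $\tilde Q$ be the product with $P_b$ at the selected places and $\hat P_b$ elsewhere. Put $G=1-\mu\tilde Qz\in[0,2]$. For selected $b$, let $\Theta_b$ be obtained from $\mu\tilde Qz$ by replacing $P_b$ with $(M\log b)E_b$. By independence and the bound on $[E_b]_{P_b}$,
$$\mathbb EG=1-\mu Qz,\qquad\mathbb E\sum_{b\text{ selected}}\Theta_b=\mu\,\partial Q\,z,\qquad|\Theta_b|\le CG.$$

The terms with $b\le b^*$ total at most $Cb^*$ in modulus. If at most two selected indices exceed $b^*$, they contribute at most $CG$. Otherwise denote these indices by $b_0<\dots<b_{h+1}$. The product strictly between $b_g$ and $b_{g+1}$ is thin; write it as $P'_gP''_g$. Consider the $(n-1)\times(n-1)$ matrices
$$Q'_g=P''_gP_{b_g}P'_{g-1},\qquad D'_g=(M\log b_g)P''_gE_{b_g}P'_{g-1},\qquad1\le g\le h.$$
Since $b_g\ge l+g$, we have $[D'_g]_{Q'_g}\le C(\log(l+g))^{2-n}$. Absorb the outer factors of $\tilde Q$ into $\mu$ and $z$. The induction hypothesis gives $|\sum_{g=1}^h\Theta_{b_g}|\le C(G+1/l)$, and the two end terms add at most $CG$.

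In all cases $|\sum\Theta_b|\le C(G+b^*+1/l)$. Taking expectations finishes the proof. ∎

### C. Proof of inequality (7)

For $\tau\in[0,1]$ let $A^\tau=(a_{jk}e^{\tau\xi_{jk}})$. Multiplying $W$ and $R$ by the same factors splits $|A^\tau|$, with cut-balance constant at most $Ke^{2\varepsilon(0)}$, where $K$ is the constant of $W$.

Divide $[s,T]$ into the intervals $I_k$ on which $k\le2+\nu(t)<k+1$. The first index is $l=\lfloor2+\nu(s)\rfloor$. On $I_k$ we have $|\xi_{jk'}|\le\lambda(\log k)^{1-N}$ for all $j,k'$, and the defect of $A^\tau$ grows by at most $e^{\varepsilon(0)}$.

Let $Q_k$ be the evolution matrix of $A^\tau$ across $I_k$, and let $D_k=dQ_k/d\tau$. If $I_k$ has endpoints $u\le v$ and $x$ is a solution for $A^\tau$, variation of constants gives
$$(D_kx(u))_i=\int_u^v\sum_{j,k'}\Phi_{A^\tau}(v,t)_{ij}\,\xi_{jk'}\,|a^\tau_{jk'}|\,(\chi_{jk'}x_{k'}-x_j)\,dt.$$
By Lemma 1, $[D_k]_{Q_k}\le C(\log k)^{1-N}$.

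Put $f(\tau)=1-(\Phi_{A^\tau}(T,s)z)_i\ge0$. If $\nu$ is unbounded, Lemma 4 gives $|f'|\le C(f+\eta(s))$. If $\nu$ is bounded, so is the number of intervals, and (11) gives $|f'|\le Cf$. Gronwall's inequality, applied in both directions, proves (7) and its reverse. ∎

Since $|B|$ is close to $|A|$, these inequalities also hold for the unsigned protocols.

### D. Labelings and solutions

Fix $T\in\mathcal T$ and write $p=p^T$. By (4) and Hoffman's theorem, for almost every $t\le T$ there are numbers $f_{jk}$ between $e^{-\varepsilon}p_j|a_{jk}|$ and $e^{\varepsilon}p_j|a_{jk}|$ with $\dot p_j=\sum_k(f_{jk}-f_{kj})$. The solution of least Euclidean norm is measurable in $t$.

Put $b_{jk}=\chi_{jk}f_{jk}/p_j$ at these times and $B=A$ at all others. Then $B$ is close to $A$ and $\dot p^\top=p^\top L[|B|]$, so
$$p(t)^\top=p(v)^\top\Phi_{|B|}(v,t),\qquad t\le v\le T.\tag{12}$$
The costs $J_A$ and $J_B$ differ by a factor of at most $e^{\varepsilon(0)}$. The graph $B$ depends on $T$, but the constant in (7) does not. The next two lemmas use only (12), so they also apply to $|B|$.

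**Lemma 5.** *Every labeling satisfies*
$$\sum_jp_j(v)\,\big|\sigma_j(v)-(\Phi_B(v,u)\sigma(u))_j\big|\le J_B(\sigma;u,v).$$

*Proof.* The function $t\mapsto\Phi_B(v,t)\sigma(t)$ has derivative $\Phi_B(v,t)L[B]\sigma$ between jumps, and its jumps are $\Phi_B(v,t)(\sigma(t)-\sigma(t-))$. Integrate, and use $p(v)^\top|\Phi_B(v,t)|\le p(t)^\top$, which follows from (2) and (12). ∎

The converse is a quantitative, signed, continuous-time version of Sonin's theorem on barriers for martingales with boundedly many values [11], [19].

**Lemma 6.** *Let $x(t)=\Phi_B(t,s)x(s)$ with $\|x(s)\|\le1$. There is a labeling on $[s,T]$ with $\sigma_j\in\{0,\operatorname{sgn}x_j\}$ such that $\sigma_j\ne0$ whenever $|x_j|\ge2/3$, $\sigma_j=0$ whenever $|x_j|\le1/3$, and*
$$J_B(\sigma;s,T)\le C_N\sum_jp_j(T)\,(1-|x_j(T)|).$$

*Proof.* For $z>0$ put $g_z(y)=\max(|y|-z,0)$ and $U_z(t)=\sum_jp_j(t)g_z(x_j(t))$. By (2), (12) and Jensen's inequality, $U_z$ is non-increasing. For an open interval $Z\subseteq(1/3,2/3)$ and $I=[u,v]\subseteq[s,T]$, let
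$$\Delta(Z,I)=\int_Z\big(U_z(u)-U_z(v)\big)\,dz.$$
This quantity is additive in $I$ and monotone in $Z$. We prove the following claim by induction on $n$.

*Claim.* If at each $t\in I$ at most $n$ agents have $|x_j(t)|\in Z$, there is a step function $z:I\to Z$ for which $\sigma_j=\operatorname{sgn}(x_j)1_{\{|x_j|>z(t)\}}$ is a labeling of cost at most $C_n|Z|^{-2}\Delta(Z,I)$.

For $n=0$, choose a constant $z$ in the middle half of $Z$ with $U_z(u)-U_z(v)\le2\Delta/|Z|$. The labels $\sigma_j=g_z'(x_j)$ are constant on $I$. Differentiation gives
$$-\dot U_z=\sum_{j,k}p_j|b_{jk}|\,\big[g_z(\chi_{jk}x_k)-g_z(x_j)-g_z'(x_j)(\chi_{jk}x_k-x_j)\big].$$
The points $\pm x_k$ are at distance at least $|Z|/4$ from the kinks $\pm z$. Hence the bracket is at least $\frac14|Z|\,|\sigma_j-\chi_{jk}\sigma_k|$, and the claim holds with $C_0=8$.

For $n\ge1$, divide $Z$ into five equal parts, and let $Z_1,Z_2$ be the interiors of the second and the fourth. Choose smooth $\psi_1,\psi_2\ge0$, compactly supported in $Z$, with $\psi_r=0$ on $Z_r$, $\psi_1+\psi_2=1$ on the three middle parts, and $|\psi_r''|\le C|Z|^{-2}$. Put
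$$m_r(t)=\sum_jp_j\psi_r(|x_j|)=\int_Z\psi_r''(z)U_z(t)\,dz.$$
The total variation of $m_1-m_2$ on $I$ is at most $C|Z|^{-2}\Delta(Z,I)$.

Fix $\beta$ with $0<\beta<\min_{j,t}p_j(t)$. Whenever
$$m_{3-r}\le2m_r+\beta,\tag{13}$$
at most $n-1$ agents have moduli in $Z_r$. Indeed, if $m_r>0$, some modulus lies in $Z\setminus Z_r$. If $m_r=0$, then $m_1+m_2\le\beta$, and no modulus lies in the middle parts.

Start with an $r$ for which $m_r\ge m_{3-r}$. Keep it until (13) becomes an equality, then replace $r$ by $3-r$, and continue. During a period that ends in a switch, $m_{3-r}-m_r$ moves from a nonpositive value to
$$m_r+\beta\ge\max\{\beta,(m_1+m_2)/3\}.$$
So there are finitely many switches, and the values of $m_1+m_2$ at the switches add up to at most three times the variation of $m_1-m_2$.

On each period apply the induction hypothesis to $Z_r$. These periods cost at most $25C_{n-1}|Z|^{-2}\Delta(Z,I)$ in total. At a switch, only agents with moduli in the middle parts change their labels, each by one, at a total cost of at most $m_1+m_2$. This proves the claim.

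Finally take $n=N$, $Z=(1/3,2/3)$ and $I=[s,T]$, and use $U_z(s)\le N(1-z)$ and $U_z(T)\ge\sum_jp_j(T)(|x_j(T)|-z)$. ∎

### E. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For each $T$, let $B$ be the graph constructed in Subsection D.

(a) Suppose that (1) is not stabilizing. After scaling, some solution has $\|x(t)\|\downarrow1$. Put $z=x(s)/\|x(s)\|$ and $y(t)=\Phi_B(t,s)z$. Apply (7) to $\pm z$. If $s$ is large enough, then for every $T\ge s$ in $\mathcal T$ there is an $i$ with $|y_i(T)|\ge5/6$.

By (2), $|y_i(T)|\le\sum_j\Phi_{|B|}(T,t)_{ij}|y_j(t)|$. So the $i$th row of $\Phi_{|B|}(T,t)$ gives weight at least $1/2$ to the set $\{j:|y_j(t)|\ge2/3\}$. By (12) and $p_i(T)\ge2\delta$, this set has mass at least $\delta$. The labeling from Lemma 6 is therefore admissible, and $\iota(s,T)$ is bounded in $T$.

Conversely, suppose that (1) is stabilizing but $\iota(s,T)<H$ for some $s,H$ and arbitrarily large $T$. Given $m$, choose $s\le t_0<\dots<t_m$ with $\eta(t_0)\le1/m$ and $\|\Phi_A(t_{r+1},t_r)\|\le1/2$ for all $r$. Take $T\ge t_m$ and an admissible labeling of cost less than $H$.

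On one of the intervals $[u,v]=[t_r,t_{r+1}]$ we have $J_B\le CH/m$. By Lemma 5, some $i$ with $\sigma_i(v)\ne0$ satisfies
$$|\sigma_i(v)-(\Phi_B(v,u)\sigma(u))_i|\le CH/(m\delta).$$
The reverse of (7), applied to $z=\sigma_i(v)\sigma(u)$, gives $\|\Phi_A(v,u)\|\ge1-O(1/m)$. This is impossible for large $m$.

(b) Suppose that the unsigned protocol does not establish consensus. After an affine change, some solution has $\max_jx_j\downarrow1$ and $\min_jx_j\uparrow-1$. With $z=x(s)/\|x(s)\|$, put
$$y(t)=\tfrac12\big(\mathbf 1+\Phi_{|B|}(t,s)z\big)\in[0,1]^N.$$
For large $s$ and all $T\ge s$ in $\mathcal T$, (7) shows that $y(T)$ has an entry at least $5/6$ and an entry at most $1/6$. As in (a), the sets $\{j:y_j\ge2/3\}$ and $\{j:y_j\le1/3\}$ always have mass at least $\delta$. Lemma 6 for $|B|$ then bounds $\kappa(s,T)$.

Conversely, suppose that consensus holds but (5) fails. Repeat the second argument of (a), choosing the $t_r$ so that the entries of $\Phi_{|A|}(t_{r+1},t_r)z$ differ by at most $1$ whenever $\|z\|\le1$. For $z=2\sigma(u)-\mathbf 1$, Lemma 5 shows that $\Phi_{|B|}(v,u)z$ has entries within $O(1/m)$ of both $1$ and $-1$. By the reverse of (7), so does $\Phi_{|A|}(v,u)z$, a contradiction.

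(c) Replacing $x_j$ by $\rho_jx_j$ and $a_{jk}$ by $\rho_j\rho_ka_{jk}$, we may assume that $\rho=\mathbf 1$. Put
$$\theta(s)=\sup_{t\ge s}\|\mathbf 1-\Phi_A(t,s)\mathbf 1\|=\sup_{t\ge s}\|\Phi_{|A|}(t,s)-\Phi_A(t,s)\|,$$
where the equality follows from (2).

If (1) establishes consensus, some solution $x$ tends to $\mathbf 1$. Then $\theta(s)\le2\sup_{t\ge s}\|x(t)-\mathbf 1\|\to0$. Whenever $\theta(s)\to0$, each solution $x$ of either the signed or the unsigned protocol stays, on $[s,\infty)$, within $\theta(s)\|x(0)\|$ of a solution of the other. In that case all solutions of one protocol converge to multiples of $\mathbf 1$ exactly when those of the other do. Moreover, $\Phi_A(t,s)\mathbf 1\not\to0$ once $\theta(s)<1$. By (b), consensus in (1) is therefore equivalent to (5) together with $\theta(s)\to0$.

Suppose that $\theta(s)\to0$. By (7), all entries of $\Phi_B(t,s)\mathbf 1$ are at least $1-C(\theta(s)+\eta(s))$ for all $t\ge s$. For large $s$, the labeling of Lemma 6 is then identically $\mathbf 1$. Hence $\phi_{\mathbf 1}(s,T)\le C(\theta(s)+\eta(s))$, which gives (6).

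Conversely, let $\mathcal T=(0,\infty)$ and assume (6). Lemma 5 gives $\|\mathbf 1-\Phi_B(T,s)\mathbf 1\|\le C\phi_{\mathbf 1}(s,T)/\delta$ for every $T\ge s$. The reverse of (7) then gives $\theta(s)\to0$. ∎

*End of the proof of Theorem 2.* Let $B$ be close to $A$. The exact weights of $B$ are balancing weights for both graphs, and the corresponding costs differ by bounded factors. Theorem 1 gives the same answers for $A$ and $B$. ∎

### F. Proof of Theorem 3

The construction imitates the iterated AND–OR amplification used for the coin problem [14]. Its first level resembles Moreau's counterexample [3].

*Procedures.* An assignment $x_j:=\pm x_k$ is implemented by setting $a_{jk}=\pm1$ for a time $\tau$. The error in operator norm is $2e^{-\tau}$. For now we treat assignments as exact.

In the procedure $\Pi_1$, agent $1$ listens to agent $2$ for one time unit with gain $e^\xi$. For $2\le n\le N$, with the convention $x_{N+1}=-x_N$, the procedure $\Pi_n$ is
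$$x_{n-1}:=x_{n+1};\qquad\text{run }\Pi_{n-1}\text{ exactly }k_{n-1}\text{ times};\qquad x_n:=x_{n-1}.$$
By induction, $\Pi_n$ changes only agents $1,\dots,n$ and replaces $x_n$ by $x_n+q_n(x_{n+1}-x_n)$, where
$$q_1=1-\exp(-e^\xi),\qquad q_{n+1}=(1-q_n)^{k_n}.$$
A *round* runs $\Pi_N$ exactly $k_N$ times and then assigns $x_N$ to all other agents. It maps $x$ to $(1-2q_N)^{k_N}x_N\mathbf 1$.

*Amplification.* Put $\gamma_n=-\log q_n$ and $h(\gamma)=-\log(1-e^{-\gamma})$. Then $h(\gamma_1)=e^\xi$ and $\gamma_{n+1}=k_nh(\gamma_n)$. Given an integer $\ell\ge2$, use the values at $\xi=0$ to define
$$k_n=\lceil\ell/h(\gamma_n)\rceil\quad(n<N),\qquad k_N=\lceil1/q_N\rceil.$$
At $\xi=0$ we have $\ell\le\gamma_n\le\ell+1$ for $2\le n\le N$, all $k_n\le e^{3\ell}$, and $0\le(1-2q_N)^{k_N}\le e^{-2}$.

Keep the $k_n$ and take $\xi=\pm w$ with $0<w\le1$. Then $\gamma_2=\ell e^\xi$ moves by at least $\ell w/2$. Since $-\log(1-q)\le q/(1-q)$, we have $(\log h)'\le-1$. So if $\gamma_n$ moves by $d$, then $\gamma_{n+1}$ moves in the opposite direction by at least $\ell(1-e^{-d})\ge(\ell/2)\min(d,1)$. For the appropriate sign of $\xi$, the number $\gamma_N$ thus increases by at least
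$$d_*=\min\{\ell/2,\;w(\ell/2)^{N-1}\}.$$
The factor of the perturbed round is then at least $1-4e^{-d_*}$.

*Scheduling.* A round consists of at most $e^{C\ell}$ operations, all of them contractions. With $\tau=(C+2)\ell$, its total error is at most $e^{-\ell}$, and its duration is at most $e^{C'\ell}$, where $C'$ depends only on $N$.

Choose $t_r$ with $t_{r+1}\ge2t_r$ and $\omega(t_r)\log^{N-1}t_r\to\infty$. Inside $[t_r/2,t_r]$ run one round with $\ell_r=\lfloor\log(t_r/2)/C'\rfloor$ and $w_r=\omega(t_r)$. Then $d_{*r}\to\infty$. Passing to a subsequence, we may assume that $\ell_r\ge2$ and
$$\sum_r\big(4e^{-d_{*r}}+e^{-\ell_r}\big)<1/2.$$
Let $A$ consist of the unperturbed rounds and $B$ of the perturbed ones, with zero couplings between rounds. The two graphs differ only during the runs of $\Pi_1$, where $|\xi|=\omega(t_r)\le\omega(t)$.

Each round of $A$ has norm at most $e^{-2}+e^{-\ell_r}<1/2$, so $A$ is stabilizing. For $B$ and $x(0)=\mathbf 1$, every round begins with $x_N\ge1/2$ and $x_{N-1}>0$. Its first assignment, $x_{N-1}:=-x_N$, takes $x_{N-1}$ through zero while $x_N$ stays fixed. Hence modulus consensus fails.

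Finally, $\nu(t)\le t$, so $\omega(t)\le\omega(\nu(t))$. With the tolerance $\omega(\nu(t))$, the graph $B$ would be close to $A$, and Theorem 2 would fail. The exact weights of $B$ would also be balancing weights for $A$. By Theorem 1(a) for $B$ and the comparability of costs, $\iota(s,T)\not\to\infty$ for some $s$, although $A$ is stabilizing. So Theorem 1(a) would fail as well. ∎

### G. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We first find balancing weights with $\mathcal T=(0,\infty)$ and a uniform lower bound $p_*>0$. In the cut-balanced case take $p^T\equiv\mathbf 1$.

In the USC case take the exact weights, and let $\|A(t)\|\le M$. Then $p_j^T(t)=\sum_iy_i(T)$, where $y$ is the unsigned solution starting from the $j$th unit vector at time $t$. During a window of length $T_0$, each entry keeps at least the fraction $e^{-MT_0}$ of its value. If the entries in a proper nonempty set are at least $c$ at the start of a window, some entry outside it is at least $c\varepsilon_0e^{-2MT_0}$ at the end. After $N-1$ windows, all entries therefore exceed a positive constant, and their minimum never decreases. Before that time, $y_j\ge e^{-MNT_0}$.

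Take $\delta=p_*/2$, so that the mass constraints only require sets to be nonempty. An element of $\Sigma$ keeps $\iota$ bounded. If $\Sigma=\emptyset$, divide time into intervals on each of which every constant nonzero $\sigma$ has unweighted cost at least $1$. An admissible labeling pays at least $p_*$ on each such interval, whether or not it jumps there. Hence $\iota\to\infty$.

The same argument shows that (5) is equivalent to essential connectivity, and (6) is equivalent to $\rho\in\Sigma$. Under essential connectivity, no element of $\Sigma$ has a zero entry. Theorem 1 now gives all the claims. ∎

*Proof of Corollary 2.* Let $p_j=gm_j$ with $g=N/(N-1+m)\in[1,2]$, the same for all $T$. Choose $\delta\le1/2$ so that $\mathcal T=\{T>0:m(T)\ge2\delta\}$ is unbounded.

For a proper nonempty $S$, the two cut sums in (4) are equal and at least $1$, while $|\sum_{j\in S}\dot p_j|\le C|\dot m|$. With $W=0$, the defect grows at most polynomially. Hence (4) holds for a sufficiently large $\lambda$.

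For a nonzero $\sigma$, the integrand in $J_A$ vanishes if $\sigma=\pm\rho(t)$ and is at least $1$ otherwise. Every fixed signature therefore violates (6), and bipartite consensus is impossible. If $\sum m(t_r)<\infty$, the labeling $\rho(t)$ costs at most $4\sum m(t_r)$, so the protocol is not stabilizing either.

Now let $\sum m(t_r)=\infty$. The intervals of radius $m(t_r)/2$ around the $t_r$ do not overlap. For large $r$ we have $|\dot m|\le1$, and hence $m\ge m(t_r)/2$, on the $r$th interval. An admissible labeling either jumps inside this interval or differs from $\pm\rho(t)$ throughout one of its halves. Either way it pays at least $m(t_r)/2$ there. Thus $\iota(s,T)\to\infty$ for every $s$, and the protocol is stabilizing. ∎

## VII. Conclusions and Related Works

The cut-balanced criterion of [1] extends to all locally bounded time-varying signed digraphs once the nodes carry balancing weights and the camps are allowed to move. The weights, like the couplings themselves, are needed only to relative precision of order $\log^{1-N}(2+\nu(t))$, and no non-increasing tolerance of larger order suffices.

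The exponent reflects a connection with the coin problem, in which a read-once branching program of length $n$ and fixed width $w$ cannot detect a bias of smaller order than $\log^{2-w}n$ [14], [15]. Theorem 2 is a counterpart for signed networks on an infinite horizon, with the length replaced by the deviation from cut-balance. It would be useful to find further classes of graphs whose balancing weights can be written down explicitly.
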